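\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xn}{x^{\natural}}
\newcommand{\Zn}{Z^{\natural}}
\newcommand{\dev}{\|\mathsf{T}-\mathsf{S}\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The sharp constant in the tensor criterion\\ for phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the tensor criterion of Fougereux, Josz and Li for a benign least-squares landscape in noiseless complex phase retrieval has the sharp threshold $(12\sqrt2-15)/7\approx0.2815$, in every dimension $n\ge2$ and for every factorization rank $p<n$. Above this value and for large $n$, we construct measurements on which small-step gradient descent from a Gaussian initial point fails with high probability. In the same regime, every continuous, unbounded, single-well loss has spurious local minimizers at all ranks $p\le n-5$ for suitable measurements. The threshold for trace minimization is $3/5$.
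\end{abstract}

\section{Introduction}

In phase retrieval, one is given vectors $a_1,\dots,a_m\in\CC^n$ and the numbers
\begin{equation}\label{eq:data}
y_i=|\langle a_i,\xn\rangle|^2,\qquad i=1,\dots,m,
\end{equation}
and one looks for the signal $\xn\in\CC^n$, up to a unimodular factor. For Gaussian $a_i$ and enough measurements, this can be done by semidefinite programming \citep{csv}, or by local minimization of the least-squares loss, which has no spurious local minimizers with high probability \citep{sqw,chlw,mcraeA}.

\citet{fjl} replaced the Gaussian model by a deterministic condition. They compare the normalized fourth moment tensor $\mathsf T$ of the measurement vectors with its Gaussian counterpart $\mathsf S$. If $\dev\le\delta_0$, then the landscape is benign for all signals, and gradient descent with small steps reaches a global minimizer from almost all starting points. Their constant $\delta_0$ comes from a compactness argument and is not computed. This leaves open how large it can be, and whether a richer parametrization or another loss would tolerate a larger one.

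We prove that the supremum of the admissible values of $\delta_0$ is
\[
\delta_\star=\frac{12\sqrt2-15}{7}=0.2815\ldots
\]
in every dimension $n\ge2$. The same number limits three natural attempts to go further.
\begin{itemize}
\item \emph{Overparametrization.} If the unknown vector is replaced by an $n\times p$ matrix, the threshold is exactly $\delta_\star$ for every $p<n$.
\item \emph{Random initialization.} For any $\delta_0>\delta_\star$ and $n$ large, there are instances on which gradient descent with small steps, started from a Gaussian vector of the correct scale, stays almost orthogonal to the signal forever with probability at least $1-n^{-10}$.
\item \emph{Other losses.} For any $\delta_0>\delta_\star$ and $n$ large, each continuous, unbounded, single-well loss has instances with spurious local minimizers at all ranks $p\le n-5$. This covers the amplitude and $\ell_1$ losses.
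\end{itemize}
Just above $\delta_\star$, the data still determine the signal. Indeed, trace minimization recovers every signal when $\dev<3/5$, and no method can do so under a bound larger than $3/5$.

\section{Problem formulation and related work}

This section fixes the optimization problems under study and places our thresholds among earlier ones.

\medskip\noindent\textbf{Notation:} Throughout, $n\ge2$. We write $\ii$ for the imaginary unit, $M^*$ for the conjugate transpose, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $e_j$ for the standard basis vectors. A vector $v\in\CC^n$ is identified with $v^+=(\re v,\operatorname{Im}v)\in\RR^{2n}$, and derivatives are taken in real coordinates. The operator norm of a real tensor of order four is its largest inner product with a tensor product of four unit vectors. The circular complex Gaussian law with covariance $P$ is $\mathcal{CN}(0,P)$. A \emph{frame} is a finite list of measurement vectors, in which repetitions and zero vectors are allowed.

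\subsection{Problem formulation}

Put $\Zn=\xn(\xn)^*$. The least-squares objective of rank $p$ is
\begin{equation}\label{eq:fp}
f_p(X)=\sum_{i=1}^m\big(\|X^*a_i\|^2-y_i\big)^2,\qquad X\in\CC^{n\times p}.
\end{equation}
\citet{fjl} consider $f=f_1$ and the iteration
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\alpha_k\nabla f(x_k).
\end{equation}
A point is \emph{second-order critical} if the gradient vanishes there and the Hessian is positive semidefinite. A local minimizer is \emph{spurious} if it is not a global one.

We call $\ell:[0,\infty)^2\to\RR$ a \emph{single-well loss} if $\psi=\ell(\cdot,1)$ is continuous, strictly decreasing on $[0,1]$, strictly increasing on $[1,\infty)$, and unbounded. Neither convexity nor differentiability is required. Examples are $(s-y)^2$, $(\sqrt s-\sqrt y)^2$ and $|s-y|$. The associated objective is
\[
f^\ell_p(X)=\sum_{i=1}^m\ell\big(\|X^*a_i\|^2,y_i\big).
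\]
Finally, the convex relaxation PhaseLift minimizes the trace over the set
\[
\mathcal F=\{Z\succeq0:\ a_i^*Za_i=y_i\text{ for all }i\}.
\]

\subsection{Related work}

The question that we ask has been answered for the restricted isometry property (RIP) in real matrix sensing. For a ground truth of rank one, \citet{zjsl} gave a counterexample with RIP constant $1/2$, and \citet{zsl} proved that this value is the threshold. \citet{zhang} showed that at rank $p<n$ the threshold becomes $1/(1+p^{-1/2})$, which tends to the largest possible value $1$. These results concern general sensing matrices, and their counterexamples are not required to be of the form \eqref{eq:data}. As Table~\ref{tab} shows, the rank plays no such role under the tensor criterion.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work}&\textbf{Condition}&\textbf{Method}&\textbf{Threshold}\\
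\midrule
\citet{zjsl,zsl}&RIP&least squares, $p=1$&$1/2$\\
\citet{zhang}&RIP&least squares, $p<n$&$1/(1+p^{-1/2})$\\
\citet{fjl}&tensor&least squares, $p=1$&positive, not computed\\
Theorems \ref{thm:benign}, \ref{thm:spurious}&tensor&least squares, $p<n$&$(12\sqrt2-15)/7$\\
Theorem \ref{thm:sdp}&tensor&trace minimization&$3/5$\\
\bottomrule
\end{tabular}
\caption{Thresholds of deterministic conditions for recovering a matrix of rank one.}\label{tab}
\end{table}

The closest work on phase retrieval is due to \citet{mcraeA,mcraeB}, who gives deterministic sufficient conditions for $f_p$ and for other losses. They are stated in terms of different quantities, and they become easier to meet as $p$ grows when those quantities are held fixed. We borrow from these papers the use of rank-one test directions in the Hessian, summed over columns and phases and corrected by an element of the range of $X$. What makes our estimate exact is that the directions are built from the negative eigenvector of $XX^*-\Zn$.

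\citet{kl} and \citet{ks} observed that coordinates of constant modulus obstruct phase retrieval. Our examples have one coordinate of constant or nearly constant modulus, but they remain injective near $\delta_\star$. For Gaussian vectors, \citet{cl} and \citet{dh} showed that $\mathcal F$ is a single point with high probability when $m$ is large enough, so that the trace objective is unnecessary. Under the tensor criterion, that objective strictly improves the threshold as soon as $n\ge3$.

\section{Main results}

Following \citet{fjl}, define two tensors of order four on $\RR^{2n}$ by
\[
\mathsf T=\frac1c\sum_{i=1}^m(a_i^+)^{\otimes4},\qquad
\mathsf S_{jklr}=1_{j=k,\,l=r}+1_{j=l,\,k=r}+1_{j=r,\,k=l}.
\]
Here $c=m\sigma^4$, and $\sigma^2>0$ is the variance of the first coordinate of $a_i^+$, which for a given frame we compute with $i$ uniform in $\{1,\dots,m\}$. Our positive results hold with any $c>0$, while our examples respect this particular normalization. Set
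\[
\kappa_\star=\frac{1+\sqrt2}{2},\qquad
\kappa_n=\frac12+\sqrt{\frac{n}{2n-2}},\qquad
\delta_\star=3\,\frac{\kappa_\star-1}{\kappa_\star+1},\qquad
\delta_n=3\,\frac{\kappa_n-1}{\kappa_n+1}.
\]
The sequence $\delta_n$ decreases from $\delta_2=3/5$ to $\delta_\star=(12\sqrt2-15)/7$, and $\delta_n-\delta_\star=O(1/n)$.

The first two theorems locate the threshold.

\begin{theorem}\label{thm:benign}
Suppose that $\dev<\delta_\star$. For every $\xn\in\CC^n$ and every $p\ge1$, each second-order critical point $X$ of $f_p$ satisfies $XX^*=\Zn$.
\end{theorem}

For $p=1$, this is the conclusion of \citet[Theorem 3.1]{fjl}. Their convergence result, Theorem 3.2, uses the criterion only through that conclusion, so it also extends to every $\delta_0<\delta_\star$.

\begin{theorem}\label{thm:spurious}
Let $\delta>\delta_\star$, $n\ge2$ and $\xn=e_1$. There is a frame with $\dev\le\delta$ for which each of $f_1,\dots,f_{n-1}$ has a spurious local minimizer.
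\end{theorem}

Both theorems are proved in Section~\ref{sec:landscape}. At a second-order critical point, the measurements of the positive and negative parts of $XX^*-\Zn$ must be strongly correlated, whereas the criterion limits this correlation. The two bounds contain the same factor $p/(p+1)$, which is why the rank disappears.

Above the threshold, gradient descent can fail from most initial points.

\begin{theorem}\label{thm:gd}
Let $\delta>\delta_\star$, $n\ge2$ and $\xn=e_1$. There is a frame with $\dev\le\delta$, scaled so that $\min_{\|u\|=1}\sum_i|a_i^*u|^4=1$, for which the following hold simultaneously for all sequences of step sizes $\alpha_k\in(0,1/64]$ in \eqref{eq:gd}.
\begin{enumerate}
\item[(i)] For all $x_0$ in a nonempty open set, $\sup_k|\langle x_k,\xn\rangle|\le10^{-3}$.
\item[(ii)] If $n\ge n_0(\delta)$ and $x_0\sim\mathcal{CN}(0,I_n/n)$, then $\sup_k|\langle x_k,\xn\rangle|\le n^{-1/3}$ with probability at least $1-n^{-10}$.
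\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec:gd}, exhibits an invariant region that carries almost all of the Gaussian mass. Since $\delta_n\to\delta_\star$, the next theorem shows that no single-well loss has a better dimension-free threshold than least squares.

\begin{theorem}\label{thm:loss}
Let $n\ge6$, $\delta>\delta_n$ and $\xn=e_1$. For every single-well loss $\ell$, there is a frame with $\dev\le\delta$ for which each of $f^\ell_1,\dots,f^\ell_{n-5}$ has a spurious local minimizer.
\end{theorem}

This is proved in Section~\ref{sec:loss}. We arrange for the expected loss to be a spherical mean. Darboux's equation for such means \citep{john} then converts positive curvature in the radial direction into positive curvature in the direction of the signal. Our last theorem, proved in Section~\ref{sec:sdp}, treats the convex relaxations.

\begin{theorem}\label{thm:sdp}
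Let $n\ge2$.
\begin{enumerate}
\item[(i)] If $\dev<\delta_n$, then $\mathcal F=\{\Zn\}$ for every signal. For each $\delta>\delta_n$, this fails for some frame with $\dev\le\delta$.
\item[(ii)] If $\dev<3/5$, then $\Zn$ is the unique element of $\mathcal F$ of least trace, for every signal. For each $\delta>3/5$, some frame with $\dev\le\delta$ assigns the same measurements to two orthogonal unit signals.
\end{enumerate}
\end{theorem}

Section~\ref{sec:equiv} first translates the criterion into a form that is easier to work with. All propositions are proved in the appendix. When constructing examples, we assume without loss of generality that $\delta\le1$.

\subsection{Equivalent formulation of the criterion}\label{sec:equiv}

For Hermitian matrices $M,N$ and $u\in\CC^n$, let
\[
\Q(M,N)=\sum_i(a_i^*Ma_i)(a_i^*Na_i),\qquad \Q(M)=\Q(M,M),\qquad q(u)=\Q(uu^*)=\sum_i|a_i^*u|^4.
\]
Thus $f_p(X)=\Q(XX^*-\Zn)$ and $\mathcal F=\{Z\succeq0:\Q(Z-\Zn)=0\}$. Let $q_{\min}$ and $q_{\max}$ be the extreme values of $q$ on the unit sphere, and call $\kappa=q_{\max}/q_{\min}$ the \emph{distortion}. We use the same notation for a random vector $a$ with finite fourth moments, with expectations in place of sums.

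\begin{proposition}\label{prop:dist}
If $\dev\le\delta<3$, then $q_{\min}>0$ and $\kappa\le(3+\delta)/(3-\delta)$.
\end{proposition}

The proof is in Appendix~\ref{app:equiv}, as is that of the converse below. Call a frame \emph{balanced} if it consists of triples $a,\ e^{2\pi\ii/3}a,\ e^{4\pi\ii/3}a$.

\begin{proposition}\label{prop:real}
Let $0<\delta\le1$ and $1\le\kappa_0<(3+\delta)/(3-\delta)$.
\begin{enumerate}
\item[(a)] Consider a sequence of balanced frames along which $m\to\infty$, $\kappa\to\kappa_0$ and $m\sigma^4/q(e_1)\to1/4$. Each frame far enough in the sequence satisfies $\dev\le\delta$ once a suitable number of zero vectors is appended.
\item[(b)] If a random vector has distortion $\kappa_0$, then some frame with $\dev\le\delta$ has the same form $\Q$.
\end{enumerate}
\end{proposition}

The zero vectors serve only to adjust $\sigma$. They change each objective by at most an additive constant.

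\subsection{Landscape results}\label{sec:landscape}

If $Z\succeq0$, then $Z-\Zn$ has at most one negative eigenvalue and at most $\operatorname{rank}Z$ positive ones. Hence
\begin{equation}\label{eq:split}
Z-\Zn=P-vv^*,\qquad P\succeq0,\quad Pv=0,\quad \operatorname{rank}P\le\operatorname{rank}Z,
\end{equation}
where $v$ may be zero. We attach to this decomposition the nonnegative numbers
\[
A=\Q(P),\qquad B=\Q(P,vv^*),\qquad C=q(v).
\]
A small distortion forces $B$ to be small relative to $A$ and $C$.

\begin{proposition}\label{prop:upper}
Suppose that $q_{\min}>0$ and that $\operatorname{rank}P\le p$ in \eqref{eq:split}, with $p\ge1$. Then
\begin{equation}\label{eq:ABC}
A\ge q_{\min}\frac{p+1}{2p}(\tr P)^2,\qquad
B\le q_{\min}\Big(\kappa-\frac12\Big)\|v\|^2\tr P,\qquad
C\ge q_{\min}\|v\|^4.
\end{equation}
In particular,
\begin{equation}\label{eq:corr}
B^2\le\frac{2p}{p+1}\Big(\kappa-\frac12\Big)^2AC.
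\end{equation}
\end{proposition}

Second-order criticality gives inequalities in the opposite direction, for any frame.

\begin{proposition}\label{prop:lower}
If $X$ is a second-order critical point of $f_p$ and $Z=XX^*$ in \eqref{eq:split}, then $A\le B$ and $C\le\frac{p+1}{p}B$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:landscape}. Together, they give $B^2\le2(\kappa-\frac12)^2B^2$ at every second-order critical point. If $\dev<\delta_\star$, then $\kappa<\kappa_\star$ by Proposition~\ref{prop:dist}, so $2(\kappa-\frac12)^2<1$ and $B=0$. Proposition~\ref{prop:lower} now yields $A=C=0$, and \eqref{eq:ABC} yields $P=0$ and $v=0$. This proves Theorem~\ref{thm:benign}.

We turn to the example. Fix $1\le d\le n-1$ and $0<\eps<1/d$. Split each $u\in\CC^n$ into blocks $u^{(1)}\in\CC$, $u^{(2)}\in\CC^d$ and $u^{(3)}\in\CC^{n-1-d}$, the last of which may be empty, and put $t_j=\|u^{(j)}\|^2$. Take independent variables $\chi$, $\omega$ and $g$, where $\chi$ is a uniform sign, $\omega$ is uniform on the unit sphere of $\CC^d$, and $g\sim\mathcal{CN}(0,I_{n-1-d})$. Define
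\begin{equation}\label{eq:example}
a=\Big(\big(1+\eps\sqrt d\,\chi\big)^{1/2},\ \ 2^{-1/4}\big(d+\sqrt d\,\chi\big)^{1/2}\omega,\ \ 2^{-1/4}g\Big).
\end{equation}

\begin{proposition}\label{prop:moments}
The vector \eqref{eq:example} has $q_{\min}=1$ and $\kappa\le\kappa_\star+2\eps$. With $D=\diag((1+\eps)I_d,I_{n-1-d})$, its form is
\begin{equation}\label{eq:form}
\Q\begin{pmatrix}s&b^*\\ b&N\end{pmatrix}
=(1+d\eps^2)s^2+\sqrt2\,\big(s\tr(DN)+b^*Db\big)+\frac{(\tr N)^2+\|N\|_F^2}{2}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:localmin}
Let $\Q$ be given by \eqref{eq:form} with $d=n-1$, let $\xn=e_1$, and let $p\le n-1$. Every $X\in\CC^{n\times p}$ whose first row is zero and which satisfies $X^*X=\frac{\sqrt2(1+\eps)}{p+1}I_p$ is a spurious local minimizer of $f_p$.
\end{proposition}

These two propositions are also proved in Appendix~\ref{app:landscape}. Given $\delta>\delta_\star$, choose $\eps<1/d$ such that
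\begin{equation}\label{eq:eps}
\kappa_\star+2\eps<\frac{3+\delta}{3-\delta}.
\end{equation}
Proposition~\ref{prop:real}(b) provides a frame with $\dev\le\delta$ and form \eqref{eq:form}. Taking $d=n-1$ gives Theorem~\ref{thm:spurious}.

\subsection{Failure of gradient descent}\label{sec:gd}

We now use the same construction with $d=1$ and with $\eps\le10^{-3}$ satisfying \eqref{eq:eps}. The second coordinate competes with the signal and grows faster than it. To quantify this, define
\[
\mathcal R_{\theta,\eta}=\Big\{x:\ \|x\|^2\le2,\quad |x^{(1)}|\le\eta\,|x^{(2)}|^{\theta}\,\|x^{(3)}\|^{\sqrt2-\theta}\Big\},
\]
where the last factor is omitted when $\theta=\sqrt2$.

\begin{proposition}\label{prop:trap}
Let $\Q$ be given by \eqref{eq:form} with $d=1$ and $\eps\le10^{-3}$, and let $\xn=e_1$. Suppose that $10\eps\le\theta\le\sqrt2$, $0<\eta\le\eps/2$ and $0<\alpha\le1/64$. Then every $x\in\mathcal R_{\theta,\eta}$ satisfies $|x^{(1)}|\le2\eta$ and $x-\alpha\nabla f(x)\in\mathcal R_{\theta,\eta}$.
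\end{proposition}

The proof is in Appendix~\ref{app:gd}. The region $\mathcal R_{\sqrt2,\eps/2}$ is a neighbourhood of $e_2$, which proves Theorem~\ref{thm:gd}(i). For (ii), take $\theta=1/100$ and $\eta=\frac12n^{-1/3}$, so that $\eta\le\eps/2$ for large $n$. The squared moduli of the coordinates of $\sqrt n\,x_0$ are independent standard exponential variables. Hence, outside an event of probability at most $e^{-\log^2n}+n^{-11}+e^{-\Omega(n)}$,
\[
|x_0^{(1)}|\le n^{-1/2}\log n,\qquad |x_0^{(2)}|\ge n^{-6},\qquad \tfrac12\le\|x_0^{(3)}\|^2\le\|x_0\|^2\le2.
\]
For large $n$, this probability is below $n^{-10}$, and $n^{-1/2}\log n\le\frac14n^{-1/3-0.06}$. Therefore $x_0\in\mathcal R_{\theta,\eta}$, and (ii) follows.

\subsection{Other losses}\label{sec:loss}

Let $d=n-1$, let $\omega$ be uniform on the unit sphere of $\CC^d$, and set
\begin{equation}\label{eq:sphere}
a=(1,r\omega),\qquad r^4=d(d+1)/2.
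\end{equation}
All measurements of $e_1$ are then equal to $1$.

\begin{proposition}\label{prop:mean}
The vector \eqref{eq:sphere} has distortion $\kappa_n$. If $\ell$ is a single-well loss and $1\le p\le n-5$, then there is a compact set $K_p\subset\CC^{n\times p}$ on which $F(X)=\EE\,\psi(\|X^*a\|^2)$ satisfies
\begin{equation}\label{eq:barrier}
\psi(1)<\min_{K_p}F<\min_{\partial K_p}F.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:loss}. To deduce Theorem~\ref{thm:loss}, draw independent copies of \eqref{eq:sphere} and complete each of them to a triple. This gives balanced frames with $m\to\infty$ and $m\sigma^4=m/4=q(e_1)/4$. The vector $a$ is bounded and $\psi$ is continuous, so the law of large numbers holds uniformly on compact sets. Almost surely, $\kappa\to\kappa_n$ and $f^\ell_p/m\to F$ uniformly on $K_p$, for each $p\le n-5$.

For large $m$, the functions $f^\ell_p/m$ therefore satisfy \eqref{eq:barrier}. Each has a local minimizer in the interior of $K_p$, with a value larger than the value $\psi(1)$ attained when $XX^*=\Zn$. Proposition~\ref{prop:real}(a) completes the proof.

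\subsection{Convex relaxations}\label{sec:sdp}

Suppose that $q_{\min}>0$, and decompose some $Z\in\mathcal F\setminus\{\Zn\}$ as in \eqref{eq:split}. Then $a_i^*Pa_i=|a_i^*v|^2$ for all $i$, so $A=B=C$. By \eqref{eq:ABC}, this common value is positive. Thus $P$ and $v$ are both nonzero, and $\operatorname{rank}P\le n-1$. Inequality \eqref{eq:corr} with $p=n-1$ gives $\kappa\ge\kappa_n$. Moreover, $B=C$ and \eqref{eq:ABC} give $\|v\|^2\le(\kappa-\frac12)\tr P$, so $\tr Z>\tr\Zn$ whenever $\kappa<3/2$. With Proposition~\ref{prop:dist}, this proves both positive assertions of Theorem~\ref{thm:sdp}.

For the negative ones, we apply Proposition~\ref{prop:real}(b) to two random vectors. The vector \eqref{eq:sphere} has distortion $\kappa_n$, and $\Q(Z-e_1e_1^*)=0$ for $Z=\diag(0,r^{-2}I_{n-1})$. A real standard Gaussian vector has $q(u)=2\|u\|^4+|u^{\mathrm T}u|^2$, hence distortion $3/2$, and it does not distinguish $(e_1+\ii e_2)/\sqrt2$ from its complex conjugate.

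\section{An explicit example}

The experiments of \citet{fjl} use the level $\delta_0=0.4$ as an illustration. The following frame in $\CC^2$ shows by hand that this level does not ensure a benign landscape.

Take the three vectors $(1,e^{2\pi\ii j/3})$, $j=0,1,2$, together with four copies each of $e_1/\sqrt2$ and $e_2/\sqrt2$. Complete these eleven vectors to triples. The resulting balanced frame has $m=33$, $\sigma^2=5/22$ and $8c=150/11$. With $t_j$ the squared modulus of the $j$th coordinate,
\[
q=12t_1^2+36t_1t_2+12t_2^2,
\]
which ranges over $[12,15]$ on the unit sphere. Thus $q/(8c)$ ranges over $[0.88,1.1]$, and formula \eqref{eq:banach} below gives $\dev=0.36$. For $\xn=e_1$,
\[
f=q-24t_1-18t_2+12=\frac{21}{4}+12\Big(t_2-\frac34\Big)^2+12t_1(3t_2-2)+12t_1^2.
\]
Consequently $(0,\sqrt3/2)$ is a local minimizer with value $21/4$, while $f(e_1)=0$.

\section{Conclusion and discussion}

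The tensor criterion guarantees a benign least-squares landscape below $\delta_\star$, and this constant cannot be increased at any rank $p<n$. In high dimension, neither Gaussian initialization nor a change of single-well loss gets past it. Between $\delta_\star$ and $3/5$ lie instances that trace minimization solves and on which these local methods can be trapped.

Our results have several limitations. They concern noiseless data, and they give no convergence rate below the threshold. The examples are not required to have covariance proportional to the identity, since the criterion does not ask for this, and we have not tried to minimize their size. That size is necessarily at least quadratic. Indeed, $\|a_i\|^4\le q_{\max}$, and averaging $q$ over the sphere gives $2\sum_i\|a_i\|^4\ge n(n+1)q_{\min}$, whence $m\ge n(n+1)/(2\kappa)$. This is the classical bound for Euclidean subspaces of $\ell_4^m$ \citep{flm}.

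Finally, our lower bounds do not cover initializations that depend on the data. It would be interesting to know whether gradient descent with a spectral initialization reaches the threshold $3/5$.

\appendix
\section{Appendix}

We use the following standard moments. If $\omega$ is uniform on the unit sphere of $\CC^d$, $g\sim\mathcal{CN}(0,P)$, and $M,N$ are Hermitian, then
\begin{gather}
\EE\,\omega^*M\omega=\frac{\tr M}{d},\qquad
\EE(\omega^*M\omega)^2=\frac{(\tr M)^2+\|M\|_F^2}{d(d+1)},\label{eq:sphmom}\\
\EE(g^*Mg)(g^*Ng)=\tr(MP)\tr(NP)+\tr(MPNP).\label{eq:wick}
\end{gather}
In particular, for any frame or random vector,
\begin{equation}\label{eq:gauss}
\EE\,q(g)=2\Q(P).
\end{equation}

\subsection{Proofs for the equivalent formulation}\label{app:equiv}

When $\zeta\in\CC$ is multiplied by the three cube roots of unity, the averages of $\re\zeta$, $(\re\zeta)^2$ and $(\re\zeta)^4$ are $0$, $\frac12|\zeta|^2$ and $\frac38|\zeta|^4$. Also, for every unit vector $u\in\CC^n$,
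\begin{equation}\label{eq:diag}
\big\langle\mathsf T-\mathsf S,(u^+)^{\otimes4}\big\rangle=\frac1c\sum_i(\re a_i^*u)^4-3.
\end{equation}

\subsubsection{Proof of Proposition \ref{prop:dist}}
\begin{proof}
The left side of \eqref{eq:diag} lies in $[-\delta,\delta]$. Averaging over the three rotations of $u$ gives $3-\delta\le3q(u)/(8c)\le3+\delta$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:real}}
\begin{proof}
(a) By a theorem of \citet{banach}, a real symmetric tensor $\mathsf E$ of order four satisfies $\|\mathsf E\|_{\mathrm{op}}=\max_{\|w\|=1}|\langle\mathsf E,w^{\otimes4}\rangle|$. For a balanced frame, with or without additional zero vectors, we thus have
\begin{equation}\label{eq:banach}
\dev=3\max_{\|u\|=1}\Big|\frac{q(u)}{8c}-1\Big|,\qquad
c=\frac1m\Big(\sum_i(\re a_{i,1})^2\Big)^2.
\end{equation}
Let $c_0=(q_{\min}+q_{\max})/16$. Since $\kappa_0<2$, eventually $c_0\le\frac3{16}q(e_1)<c$. Appending zero vectors one at a time leaves $q$ unchanged and makes $c$ decrease to zero, by a ratio of at most $1+1/m$ at each step. We stop when $1\le c/c_0\le1+1/m$. By \eqref{eq:banach}, the enlarged frames satisfy $\dev\to3(\kappa_0-1)/(\kappa_0+1)<\delta$.

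(b) The matrices $(uu^*)^{\otimes2}$ with $\|u\|=1$ form a compact set and have trace one, so the convex cone that they generate is closed. Hence $\EE(aa^*)^{\otimes2}$ is a finite sum $\sum_j(b_jb_j^*)^{\otimes2}$, and the frame $(b_j)$ has the same form $\Q$ as $a$.

Given an integer $N$, put $N_j=\lfloor N|b_{j,1}|^4\rfloor+1$, and replace $b_j$ by $N_j$ copies of the triple generated by $(3N_j)^{-1/4}b_j$. This does not change $\Q$. As $N\to\infty$,
\[
m\sim3Nq(e_1),\qquad
\sum_i(\re a_{i,1})^2=\frac12\sum_j\sqrt{3N_j}\,|b_{j,1}|^2\sim\frac12\sqrt{3N}\,q(e_1).
\]
Therefore $c\to q(e_1)/4$, and (a) applies.
\end{proof}

\subsection{Proofs of the landscape results}\label{app:landscape}

\subsubsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
The bound on $C$ is the definition of $q_{\min}$. By \eqref{eq:gauss} and \eqref{eq:wick},
\[
2A\ge q_{\min}\EE\|g\|^4=q_{\min}\big((\tr P)^2+\|P\|_F^2\big)\ge q_{\min}\Big(1+\frac1p\Big)(\tr P)^2.
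\]
For orthonormal vectors $u,w$,
\[
q(u)+q(w)+4\Q(uu^*,ww^*)=\frac1{2\pi}\int_0^{2\pi}q(u+e^{\ii t}w)\,dt\le4q_{\max}.
\]
Hence $\Q(uu^*,ww^*)\le q_{\max}-q_{\min}/2$. The range of $P$ is orthogonal to $v$, so summing over a spectral decomposition of $P$ gives the bound on $B$. The three bounds imply \eqref{eq:corr}.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Write $z=\xn$, $\Delta=XX^*-zz^*=P-vv^*$ and $R=\sum_i(a_i^*\Delta a_i)a_ia_i^*$, so that $\Q(\Delta,M)=\tr(RM)$ for Hermitian $M$. Expanding $f_p(X+tH)$ to second order in $t$ shows that
\begin{equation}\label{eq:soc}
RX=0,\qquad \Q(XH^*+HX^*)+2\tr(H^*RH)\ge0\quad\text{for all }H\in\CC^{n\times p}.
\end{equation}
If $v=0$, then $zz^*\preceq XX^*$, so $z$ lies in the range of $X$ and $Rz=0$. It follows that $A=\tr(R\Delta)=0$, and also $B=C=0$. Assume from now on that $v\ne0$.

\medskip\noindent\emph{Step 1: a change of basis.} The identity $\Delta v=-\|v\|^2v$ reads
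\[
v=\beta z-Xb,\qquad\text{where }\beta=\frac{z^*v}{\|v\|^2},\quad b=\frac{X^*v}{\|v\|^2}.
\]
The identity $v^*\Delta v=-\|v\|^4$ reads $|\beta|^2-\|b\|^2=1$. Multiplying $z$ by a phase, and $X$ on the right by a unitary matrix, affects neither $\Delta$ nor \eqref{eq:soc}. We may therefore assume that $\beta>0$ and $b=\beta\tau e_1$, with $0\le\tau<1$ and $\beta^{-2}=1-\tau^2$.

Let $w_1,\dots,w_p$ be the columns of $X$. Then $v=\beta(z-\tau w_1)$. Setting $u=\beta(w_1-\tau z)$, we find $uu^*-vv^*=w_1w_1^*-zz^*$, and so
\begin{equation}\label{eq:basis}
w_1=\beta(u+\tau v),\qquad P=uu^*+\sum_{j\ge2}w_jw_j^*.
\end{equation}

\medskip\noindent\emph{Step 2: the first-order condition.} Put $\mu=-v^*Rv$, $M_1=uv^*+vu^*$ and $M_2=\ii(vu^*-uv^*)$. From $RX=0$ we get $Ru=-\tau Rv$ and $Rw_j=0$. Consequently,
\begin{equation}\label{eq:first}
C-B=\mu,\qquad A-B=u^*Ru=-\tau^2\mu,\qquad \Q(\Delta)=(1-\tau^2)\mu,\qquad \Q(\Delta,M_1)=2\tau\mu.
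\end{equation}
The third identity gives $\mu\ge0$, and the second then gives $A\le B$. It remains to prove that $B\ge p\mu$, since this yields $C=B+\mu\le\frac{p+1}{p}B$.

\medskip\noindent\emph{Step 3: the columns $j\ge2$.} For every $w\in\CC^n$, splitting $(a_i^*v)(w^*a_i)$ into real and imaginary parts gives
\begin{equation}\label{eq:phases}
\Q(wv^*+vw^*)+\Q\big(\ii(vw^*-wv^*)\big)=4\Q(ww^*,vv^*).
\end{equation}
Adding the inequalities \eqref{eq:soc} for $H=ve_j^*$ and $H=\ii ve_j^*$, we obtain $\Q(w_jw_j^*,vv^*)\ge\mu$.

\medskip\noindent\emph{Step 4: the first column.} We need the same bound for $u$. For $H=\ii ve_1^*$, we have $XH^*+HX^*=\beta M_2$, so \eqref{eq:soc} gives
\begin{equation}\label{eq:M2}
\Q(M_2)\ge2(1-\tau^2)\mu.
\end{equation}
Next let $\Lambda=\diag(\beta^{-2},1,\dots,1)$ and
\[
H=\frac{1+\tau^2}{\beta}\,ve_1^*-\tau X\Lambda.
\]
By \eqref{eq:basis}, $X\Lambda X^*=P+\tau M_1+\tau^2vv^*$. Hence
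\[
XH^*+HX^*=(1+\tau^2)(M_1+2\tau vv^*)-2\tau X\Lambda X^*=(1-\tau^2)M_1-2\tau\Delta.
\]
Using \eqref{eq:first} and $RX=0$, we compute
\begin{align*}
\Q(XH^*+HX^*)&=(1-\tau^2)^2\Q(M_1)-4\tau^2(1-\tau^2)\mu,\\
\tr(H^*RH)&=-(1+\tau^2)^2(1-\tau^2)\mu.
\end{align*}
Now \eqref{eq:soc} gives $(1-\tau^2)\Q(M_1)\ge\big(2(1+\tau^2)^2+4\tau^2\big)\mu$, and in particular $\Q(M_1)\ge2(1+\tau^2)\mu$. Adding \eqref{eq:M2} and using \eqref{eq:phases} yields $\Q(uu^*,vv^*)\ge\mu$. By \eqref{eq:basis} and Step 3, $B\ge p\mu$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:moments}}
\begin{proof}
Write $a^*u=\zeta_1+\zeta_2+\zeta_3$ according to the blocks. Given $\chi$, the three terms are independent, and the laws of the last two are invariant under rotation. Therefore
\begin{equation}\label{eq:sum4}
q(u)=\sum_j\EE|\zeta_j|^4+4\sum_{j<l}\EE|\zeta_j|^2|\zeta_l|^2.
\end{equation}
By \eqref{eq:sphmom} and \eqref{eq:wick}, the three fourth moments are $(1+d\eps^2)t_1^2$, $t_2^2$ and $t_3^2$. The second moments given $\chi$ are
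\[
(1+\eps\sqrt d\,\chi)\,t_1,\qquad \frac{1+\chi/\sqrt d}{\sqrt2}\,t_2,\qquad \frac{t_3}{\sqrt2}.
\]
It follows that
\[
q(u)=(1+d\eps^2)t_1^2+2\sqrt2\,t_1\big((1+\eps)t_2+t_3\big)+(t_2+t_3)^2.
\]
On the unit sphere, this equals
\[
1+(2\sqrt2-2)t_1(1-t_1)+d\eps^2t_1^2+2\sqrt2\,\eps t_1t_2,
\]
which lies in $[1,\kappa_\star+2\eps]$ and is equal to $1$ when $t_1=0$. For positive semidefinite matrices, \eqref{eq:form} follows from the formula for $q$, \eqref{eq:gauss} and \eqref{eq:wick}. Two quadratic forms that agree on this cone agree on all Hermitian matrices.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:localmin}}
\begin{proof}
Put $\nu=1+d\eps^2$ and $\gamma=\sqrt2(1+\eps)$. For any $X\in\CC^{n\times p}$, let $\xi^*$ be its first row, let $Y$ consist of the other rows, and set $E=Y^*Y-\frac{\gamma}{p+1}I_p$. Substituting $s=\|\xi\|^2-1$, $b=Y\xi$ and $N=YY^*$ in \eqref{eq:form} gives
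\begin{align*}
f_p(X)={}&\nu-\frac{p}{p+1}(1+\eps)^2+\frac{(\tr E)^2+\|E\|_F^2}{2}+\nu\|\xi\|^4\\
&+(\gamma^2-2\nu)\|\xi\|^2+\gamma\big(\|\xi\|^2\tr E+\xi^*E\xi\big).
\end{align*}
Since $d\eps<1$, we have $\gamma^2-2\nu=2\eps(2+\eps-d\eps)>0$. The second line is thus nonnegative when $E$ is small, and every point with $\xi=0$ and $E=0$ is a local minimizer. Such points exist because $p\le d$. Their value is at least
\[
\nu-\frac{d}{d+1}(1+\eps)^2=\frac{(1-d\eps)^2}{d+1}>0,
\]
whereas $\min f_p=0$.
\end{proof}

\subsection{Proof of the failure of gradient descent}\label{app:gd}

\subsubsection{Proof of Proposition \ref{prop:trap}}
\begin{proof}
Let $t_j=\|x^{(j)}\|^2$. By \eqref{eq:form},
\[
f(x)=(1+\eps^2)(t_1-1)^2+\sqrt2\,(2t_1-1)\big((1+\eps)t_2+t_3\big)+(t_2+t_3)^2.
\]
A gradient step multiplies the block $x^{(j)}$ by $\rho_j=1+hg_j$, where $h=4\alpha\le1/16$ and
\begin{align*}
g_1&=(1+\eps^2)(1-t_1)-\sqrt2\big((1+\eps)t_2+t_3\big),\\
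g_2&=(1+\eps)(1-2t_1)/\sqrt2-t_2-t_3,\\
g_3&=(1-2t_1)/\sqrt2-t_2-t_3.
\end{align*}
We keep this definition of $g_3$ when the third block is empty.

Let $x\in\mathcal R_{\theta,\eta}$. Since $\|x\|^2\le2$, we have $|g_j|\le4$ and $\rho_j\in[3/4,5/4]$. Moreover, $g_1\le(1+\eps^2)(1-\|x\|^2)$ and $g_2,g_3\le1-\|x\|^2$. If $\|x\|\ge1$, the norm therefore does not increase. If $\|x\|\le1$, the new norm is at most $5/4$. In both cases the new squared norm is at most $2$.

The definition of the region gives $|x^{(1)}|\le(\sqrt2)^{\sqrt2}\eta\le2\eta\le\eps$. Thus $t_1\le\eps^2$, and
\[
g_1-\sqrt2g_3=\eps^2+(1-\eps^2)t_1-\sqrt2\,\eps t_2\le2\eps^2,\qquad
g_2-g_3=\frac{\eps(1-2t_1)}{\sqrt2}\ge\frac\eps2.
\]
By Bernoulli's inequality and $\rho_3^{\sqrt2}\ge1/2$,
\[
\rho_1\le1+\sqrt2hg_3+2h\eps^2\le\rho_3^{\sqrt2}+2h\eps^2\le\rho_3^{\sqrt2}e^{4h\eps^2}.
\]
On the other hand, $\log(\rho_2/\rho_3)\ge\frac45(\rho_2-\rho_3)\ge\frac25h\eps$. As $\theta\ge10\eps$, this gives $(\rho_2/\rho_3)^\theta\ge e^{4h\eps^2}$. Hence $\rho_1\le\rho_2^\theta\rho_3^{\sqrt2-\theta}$, so the second inequality defining $\mathcal R_{\theta,\eta}$ is preserved as well.
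\end{proof}

\subsection{Proof of the result for other losses}\label{app:loss}

\subsubsection{Proof of Proposition \ref{prop:mean}}
\begin{proof}
By \eqref{eq:sum4} and \eqref{eq:sphmom}, $q(u)=t_1^2+4(r^2/d)t_1t_2+t_2^2$. On the unit sphere, its minimum is $1$ and its maximum is $\frac12+r^2/d=\kappa_n$.

\medskip\noindent\emph{Step 1: smoothness.} Let $\xi^*$ be the first row of $X$, let $Y/r$ consist of the other rows, and suppose that $G=Y^*Y$ is positive definite. Then $X^*a=\xi+Y^*\omega$ has the law of $\xi+G^{1/2}\zeta$, where $\zeta$ consists of the first $p$ coordinates of $\omega$. The density of $\zeta$ is $c_1(1-\|\zeta\|^2)_+^{\nu}$, with $c_1>0$ and $\nu=d-p-1\ge3$. Hence $F(X)=\Phi(\xi,G)$, where
\[
\Phi(\xi,G)=\frac{c_1}{\det G}\int_{\CC^p}\psi(\|w\|^2)\big(1-(w-\xi)^*G^{-1}(w-\xi)\big)_+^{\nu}\,dw.
\]
The kernel is $C^2$, and its support in $w$ is bounded locally uniformly in $(\xi,G)$. So $\Phi$ is $C^2$ for every continuous $\psi$. Its derivatives of order at most two at a given point are linear in $\psi$, and continuous under locally uniform convergence of $\psi$.

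\medskip\noindent\emph{Step 2: the Taylor expansion.} The variable $\tau=\|\zeta\|^2$ has the law $\mathrm{Beta}(p,d-p)$ and is independent of $\hat\zeta=\zeta/\|\zeta\|$, which is uniform on the unit sphere of $\CC^p$. For $\lambda>0$, put $\varphi(\lambda)=\Phi(0,\lambda I_p)=\EE\,\psi(\lambda\tau)$. We claim that, for small $\xi$ and small Hermitian $E$,
\begin{equation}\label{eq:taylor}
\begin{split}
\Phi(\xi,\lambda I_p+E)={}&\varphi(\lambda)+\frac{\varphi'(\lambda)}{p}\tr E+\varphi''(\lambda)\frac{(\tr E)^2+\|E\|_F^2}{2p(p+1)}\\
&+\frac{d\,\varphi'(\lambda)+\lambda\varphi''(\lambda)}{p}\|\xi\|^2+o\big(\|\xi\|^2+\|E\|_F^2\big).
\end{split}
\end{equation}
As $\Phi$ is even in $\xi$, no term of degree one in $\xi$ occurs. The terms in $E$ come from the identity $\Phi(0,\lambda I_p+E)=\EE\,\varphi(\lambda+\hat\zeta^*E\hat\zeta)$ and from \eqref{eq:sphmom}. By unitary invariance, the remaining term is a multiple of $\|\xi\|^2$.

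The formula for its coefficient is Darboux's equation, which we check directly. By Step 1 and the Weierstrass approximation theorem, it suffices to treat $\psi(s)=s^j$ with $j\ge1$. We have
\[
\|\xi+\sqrt\lambda\,\zeta\|^2=\lambda\tau+2\sqrt\lambda\re\xi^*\zeta+\|\xi\|^2,\qquad
\EE\big[(2\re\xi^*\zeta)^2\mid\tau\big]=2\tau\|\xi\|^2/p.
\]
The coefficient of $\|\xi\|^2$ is therefore
\[
\frac{j(p+j-1)}{p}\lambda^{j-1}\EE\tau^{j-1}
=\frac{j(d+j-1)}{p}\lambda^{j-1}\EE\tau^{j}
=\frac{d\,\varphi'(\lambda)+\lambda\varphi''(\lambda)}{p},
\]
where the first equality is the recursion for the moments of the beta law. This proves \eqref{eq:taylor}.

\medskip\noindent\emph{Step 3: a nondegenerate minimizer of $\varphi$.} We return to the single-well function $\psi$. Its Stieltjes measure $\mathrm d\psi$ has no atoms, and it is negative on $[0,1]$ and positive on $[1,\infty)$. Differentiating the identity $\varphi(\lambda)=\psi(0)+\int_0^\infty\mathbb P(\lambda\tau>s)\,\mathrm d\psi(s)$ gives
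\[
\varphi'(\lambda)=c_2\lambda^{-d}J_\nu(\lambda),\qquad\text{where }
J_l(\lambda)=\int_0^\lambda s^p(\lambda-s)^l\,\mathrm d\psi(s)\text{ and }c_2>0.
\]
We have $J_\nu(1)<0$, while $\varphi(\lambda)\to\infty$ as $\lambda\to\infty$ by Fatou's lemma. So there is $\lambda>1$ with $\varphi'(\lambda)=0$, that is, $J_\nu(\lambda)=0$. At this point $\varphi''(\lambda)=c_2\lambda^{-d}\nu J_{\nu-1}(\lambda)$, and
\[
(\lambda-1)J_{\nu-1}(\lambda)=(\lambda-1)J_{\nu-1}(\lambda)-J_\nu(\lambda)
=\int_0^\lambda s^p(\lambda-s)^{\nu-1}(s-1)\,\mathrm d\psi(s)>0.
\]
Thus $\varphi''(\lambda)>0$, and \eqref{eq:taylor} shows that $(0,\lambda I_p)$ is a strict local minimizer of $\Phi$.

\medskip\noindent\emph{Step 4: the compact set.} Choose $0<\eta<\lambda$ so small that $\Phi(\xi,\lambda I_p+E)>\varphi(\lambda)$ whenever $0<\|\xi\|^2+\|E\|_F^2\le\eta^2$. Let
\[
K_p=\big\{X:\ \|\xi\|^2+\|Y^*Y-\lambda I_p\|_F^2\le\eta^2\big\}.
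\]
This set is compact, and $\min_{K_p}F=\varphi(\lambda)$. On $\partial K_p$ the defining inequality is an equality, so $\min_{\partial K_p}F>\varphi(\lambda)$. Finally, $\varphi(\lambda)>\psi(1)$, because $\lambda\tau\ne1$ almost surely.
\end{proof}

\end{document}
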